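# MIXING BEATS SCHEDULING: THE VALUE OF EACH PERTURBATION SCALE IN ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) optimizers observe a loss through central differences along Gaussian directions. Classical theory shrinks the perturbation scale over time, whereas the recent optimizer MSZO keeps two scales in use together. We ask whether mixing scales can achieve anything that scheduling one scale cannot, and what each additional scale is worth. We answer both questions for smooth convex losses with evaluation noise. In dimension $d\gtrsim\log(1/\delta)$, the best method with a monotone scale needs $\Theta(d^2\delta^{-3})$ differences to reach error $\delta$, and a bounded number of reversals does not help. With $m$ interleaved scales, the complexity is $\delta^{-2-1/m}$, up to logarithms and polynomial factors in $d$ and $m$. A second scale therefore improves the optimal rate from $T^{-1/3}$ to $T^{-2/5}$, and every further scale improves the exponent again. We also find the exact exponent for $m$ preset scales in every fixed dimension, and show that a schedule needs $\Theta(d)$ reversals to attain any fixed exponent strictly between $1/3$ and $1/2$.

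## 1 INTRODUCTION

The perturbation scale of a ZO method trades smoothing bias against noise. MeZO (Malladi et al., 2023) fixes this scale, and stochastic approximation decreases it (Kiefer & Wolfowitz, 1952; Spall, 1992). MSZO (Anonymous, 2026) does neither: for most of training, it queries a small and a large scale at every step. Its authors report gains over single-scale methods, but their convergence bound only worsens as the large scale gains weight.

This raises a question about the information that scales provide. *Can a few scales used together accomplish something that no monotone schedule can, even one that passes through arbitrarily many scales?*

Bias and variance alone suggest that they cannot. For smooth convex losses, Hu et al. (2016) proved that these two quantities never certify an error below order $T^{-1/3}$ after $T$ queries, however the scale is chosen. We show that the answer is nevertheless yes. The biases at different scales are linked by an exact identity, and a method can exploit it if it keeps returning to each scale.

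Our contributions are the following:

- **Schedules.** In high dimension, monotone schedules have minimax complexity $\Theta(d^2\delta^{-3})$, which fixed-scale ZO-SGD already attains. The lower bound allows any update rule, adaptive scales, and any bounded number of reversals (Theorem 1).
- **Mixtures.** In the same regime, the optimal rate with $m$ scales is $T^{-m/(2m+1)}$, up to logarithmic and dimension factors. A polynomial-time method attains it from the usual gradient estimates alone (Theorem 2).
- **Fixed dimension.** With $m$ preset scales, the complexity is $\widetilde\Theta(\delta^{-2-d/(m(d+2))})$. With $k$ reversals, the optimal rate exponent is $\frac12-\frac16e^{-\Theta(k/d)}$, up to a term that vanishes as $d$ grows (Theorem 3).

Thus both the number of scales and the order in which they are used determine the achievable rate.

## 2 RELATED WORK

**Methods based on gradient estimates.** The rate $T^{-1/3}$ for smooth convex losses is classical (Saha & Tewari, 2011; Bach & Perchet, 2016). The matching lower bound of Hu et al. (2016) concerns an adversarial oracle with prescribed bias and variance. They note that faster rates would require finer properties of the actual estimators. We identify such a property, and show that their barrier still holds for the actual estimator when the scale is monotone.

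**Methods based on function values.** With noisy values at chosen points, $\widetilde O(d^3\delta^{-2})$ queries suffice (Fokkema et al., 2024). A recent preprint, arXiv:2612.49284, reports a smaller power of $d$, and Rajaraman & Han (2026) give lower bounds. Loginov et al. (2026) show that $d^2\delta^{-3}$ is optimal even with value queries in a restricted range of dimension, curvature and accuracy. Such a bound cannot extend to $\delta\ll1/d$, whereas Theorem 1 holds down to $\delta=e^{-cd}$. Our upper bounds concern the weaker feedback of differences and do not improve the rates for value queries.

**Borrowed techniques.** Our estimator combines path sampling (Gelman & Meng, 1998), importance sampling, and multilevel telescoping (Giles, 2008). Localizing a minimizer from approximate values goes back to Nemirovski & Yudin (1983). Nested hidden perturbations and the associated exponent recursion come from batched convex optimization (Duchi et al., 2018). Our methods are fully adaptive, so batch lower bounds do not apply to them. We instead make alternate levels invisible to small and to large scales, in the spirit of the odd-even splitting of Arjevani & Shamir (2015).

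## 3 ANALYSIS OF WHAT A PERTURBATION SCALE REVEALS

### 3.1 Preliminaries on Noisy Central Differences

Let $f:\mathbb R^d\to\mathbb R$ be the loss. At each step, a method chooses a center $\theta$ and a finite set of scales. A fresh direction $z\sim\mathcal N(0,I)$ is then drawn. The method receives $z$ and, for each chosen scale $\epsilon$,

$$D_\epsilon=\frac{f(\theta+\epsilon z)-f(\theta-\epsilon z)+\xi}{2\epsilon},\tag{1}$$

where the errors $\xi\sim\mathcal N(0,1)$ are independent. The cost $T$ is the number of differences received.

The term $\xi$ models evaluation error that the two forward passes do not share. It is the reason a larger scale is less noisy. MeZO and MSZO use their evaluations only through such differences. With one scale per step, nothing else is usable if each minibatch can shift the loss by an arbitrary constant.

Write $f_\epsilon(x)=\mathbb E f(x+\epsilon z)$. For an independent $g\sim\mathcal N(0,I)$, we have the standard identities

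$$\mathbb E[D_\epsilon z]=\nabla f_\epsilon(\theta),\qquad \mathbb E f_\epsilon(x+bg)=f_{\sqrt{\epsilon^2+b^2}}(x).\tag{2}$$

We compare two classes of methods. Both may be randomized and adaptive, with unlimited computation. The restrictions must hold on every history.

- A **$k$-reversal schedule** uses one scale per step, and the nonzero increments of its scale sequence change sign at most $k$ times. Monotone schedules have $k=0$.
- An **$m$-scale method** uses at most $m$ distinct scales during its run, in any order. The scales are **preset** if they are chosen before the first query.

MSZO is a two-scale method with preset scales.

Throughout, $\mathbb B$ is the closed unit ball, and $c,C$ are positive absolute constants unless stated otherwise. Tildes hide logarithmic factors.

### 3.2 The Scale-Dependent Visibility of a Feature

Define the visibility of a function $b$ at scale $\epsilon$ by

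$$V_\epsilon(b)=\sup_\theta\ \mathbb E\big(b(\theta+\epsilon z)-b(\theta-\epsilon z)\big)^2 .$$

One difference contributes at most $V_\epsilon(b)/2$ to the Kullback–Leibler (KL) divergence between runs on $f$ and on $f+b$.

*Small scales miss gentle features.* If $b$ is $G$-Lipschitz, the expression being squared is odd and $2G\epsilon$-Lipschitz in $z$. The Gaussian Poincaré inequality gives

$$V_\epsilon(b)\le4G^2\epsilon^2.\tag{3}$$

*Large scales miss narrow features.* Suppose that $|b|\le H$ and that $b$ vanishes unless a given block of $q$ coordinates has norm at most $\rho$. That block of $\theta\pm\epsilon z$ has density at most $(2\pi\epsilon^2)^{-q/2}$, and the ball of radius $\rho$ has volume at most $(2\pi e\rho^2/q)^{q/2}$. Hence

$$V_\epsilon(b)\le4H^2\left(\frac{2\rho}{\epsilon\sqrt q}\right)^q.\tag{4}$$

Our hard losses contain a chain of features that are alternately narrow and gentle. Each feature encodes the location of the next. To follow the chain, a method must repeatedly switch between small and large scales.

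## 4 THE PROPOSED SCALE-LADDER METHOD

We estimate $f(x)$, up to a constant independent of $x$, by adding three kinds of links. Each link uses one difference and a fresh $g\sim\mathcal N(0,I)$.

**Upward link.** Let $\epsilon\le a\le b$, and put

$$Q=x+\sqrt{a^2-\epsilon^2}\,g,\qquad P=x+\sqrt{b^2-\epsilon^2}\,g.$$

Query scale $\epsilon$ at a uniformly random point of the segment $[P,Q]$, and set $Y^{\rm up}_\epsilon(a,b)=\langle D_\epsilon z,Q-P\rangle$. By (2) and integration along the segment,

$$\mathbb E\,Y^{\rm up}_\epsilon(a,b)=\mathbb Ef_\epsilon(Q)-\mathbb Ef_\epsilon(P)=f_a(x)-f_b(x).\tag{5}$$

A small scale can therefore measure the extra bias of a larger one, using only a short path.

**Closing link.** The same construction with $P=0$ defines $Y^{\rm end}_\epsilon(a)$. Its mean is $f_a(x)-f_\epsilon(0)$.

**Downward link.** Let $\rho\le r=\sqrt2\,\epsilon$, and query scale $\epsilon$ at $\theta=x+\epsilon g$. The points $U=\theta+\epsilon z$ and $U'=\theta-\epsilon z$ are independent, each with law $\mathcal N(x,r^2I)$. Let $w$ be the density of $\mathcal N(x,\rho^2I)$ relative to this law, and set $Y^{\rm down}_\epsilon(\rho)=2\epsilon D_\epsilon w(U)$. Then

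$$\mathbb E\,Y^{\rm down}_\epsilon(\rho)=f_\rho(x)-f_r(x),\qquad w\le(r/\rho)^d.\tag{6}$$

For an accuracy $\delta\le1$, the *basic ladder* uses the scales $\epsilon_j=d^{-1/2}\delta^{(m+1-j)/(2m)}$ and returns

$$Y(x)=\sum_{j<m}Y^{\rm up}_{\epsilon_j}(\epsilon_j,\epsilon_{j+1})+Y^{\rm end}_{\epsilon_m}(\epsilon_m).\tag{7}$$

The *refined ladder* extends each scale in both directions. Put $A=\delta^{-d/(m(d+2))}$ and $\rho_0=\sqrt{\delta/d}$. Define $r_j=A^{1/d}\rho_{j-1}$, $\rho_j=A^{1/2}r_j$ and $\epsilon_j=r_j/\sqrt2$, so that $\rho_m=d^{-1/2}$. This ladder returns

$$Y'(x)=\sum_{j\le m}Y^{\rm down}_{\epsilon_j}(\rho_{j-1})+\sum_{j<m}Y^{\rm up}_{\epsilon_j}(r_j,\rho_j)+Y^{\rm end}_{\epsilon_m}(r_m).\tag{8}$$

The method passes these estimates to a convex optimizer that works from noisy values.

## 5 CONVERGENCE ANALYSIS

**Assumption 1 (Smooth Convex Loss).** The loss $f$ is convex, its gradient is $1$-Lipschitz, and it has a minimizer $\theta^\star\in\mathbb B$.

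The *error* of a point $x$ is $f(x)-f(\theta^\star)$. It is at most $2$ on $\mathbb B$. Let $S_k(\delta)$ be the least $T$ for which some $k$-reversal schedule has expected error at most $\delta$ on every such loss. Define $M_m(\delta)$ likewise for $m$-scale methods, and $M_m^{\rm pre}(\delta)$ for those with preset scales.

**Lemma 1 (Bias and Moments of the Ladders).** *Under Assumption 1, both ladders have mean $f_\rho(x)-f_{\epsilon_m}(0)$, where $\rho=\sqrt{\delta/d}$ and $0\le f_\rho-f\le\delta/2$. For $x\in\mathbb B$ and $s\ge1$,*

$$\big(\mathbb E|Y(x)|^s\big)^{1/s}\le Cs^2m\sqrt d\,\delta^{-1/(2m)},\qquad \mathbb E\,Y'(x)^2\le Cm^2d\,\delta^{-d/(m(d+2))}.$$

**Theorem 1 (Complexity of Schedules).** *If $k\ge0$, $\delta\le c^{k+1}$ and $d\ge C\log(1/\delta)$, then*

$$c^{k+1}\,d^2\delta^{-3}\le S_k(\delta)\le C\,d^2\delta^{-3}.$$

**Theorem 2 (Complexity of Mixtures).** *For all $d,m\ge1$ and $\delta\le1/2$, a polynomial-time method gives*

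$$M_m(\delta)\le M_m^{\rm pre}(\delta)\le\widetilde O\big(m^3d^4\,\delta^{-2-1/m}\big).$$

*If $\delta\le c/m$ and $d\ge C\log(1/\delta)$, then*

$$M_m(\delta)\ge c\,m^{-4}d\,\delta^{-2-1/m}.$$

**Corollary 1.** *Let $\delta\to0$ with $C\log(1/\delta)\le d\le\delta^{-o(1)}$. For $k=o(\log(1/\delta))$ and fixed $m$,*

$$S_k(\delta)=\delta^{-3+o(1)},\qquad M_m(\delta)=\delta^{-2-1/m+o(1)}.$$

In particular, two interleaved scales beat every such schedule by a factor $\delta^{-1/2+o(1)}$. Taking $m=\lceil\log(1/\delta)\rceil$ in Theorem 2 gives the rate $T^{-1/2}$, up to logarithmic and dimension factors.

**Theorem 3 (Fixed Dimension).** *Fix $d$, $m$ and $k$, and allow constants to depend on them.*

*(a) As $\delta\to0$,*

$$M_m^{\rm pre}(\delta)=\widetilde\Theta\Big(\delta^{-2-\frac{d}{m(d+2)}}\Big).$$

*(b) Write $d=p+q$ with integers $p,q\ge1$. The minimax expected error of $k$-reversal schedules with $T$ differences is $\widetilde O(T^{-\alpha})$ and $\Omega(T^{-\bar\alpha})$, where*

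$$\alpha=\frac12-\frac16\Big(\frac d{d+2}\Big)^k,\qquad \bar\alpha=\frac12-\frac q{6q+8}\Big(\frac p{p+4}\Big)^{k+2}.$$

**Remark 1.** *Take $q=\lceil\sqrt d\rceil$, and let $d\to\infty$ with $k/d\to t$. Then $\alpha\to\frac12-\frac16e^{-2t}$ and $\bar\alpha\to\frac12-\frac16e^{-4t}$. Hence $\Theta(d)$ reversals are necessary and sufficient for any fixed exponent in $(1/3,1/2)$.*

**Remark 2.** *MSZO evaluates four losses on one minibatch and keeps two differences. Keeping all four values gives more. The noisy difference $f(x+\epsilon_sz)-f(x+\epsilon_lz)$ has the mean in (5) and does not divide the noise by $\epsilon_s$. For $\epsilon_s=\sqrt{\delta/d}$ and $\epsilon_l=d^{-1/2}$, its $L^s$ norm is at most $Cs$. Adding a closing link and repeating the proof of Theorem 2 gives $\widetilde O(d^4\delta^{-2})$ with two scales. The hierarchy in $m$ is thus specific to the feedback (1).*

Appendix A contains the proofs.

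## 6 CONCLUSION

For noisy smooth convex losses in high dimension, scheduling a single scale with boundedly many reversals gains at most a constant factor. Each additional interleaved scale improves the exponent.

These results support keeping several scales available, but they do not show that MSZO's own update attains the improved rate. They make no empirical or nonconvex claim, and our two-scale bound beats ZO-SGD only when $\delta$ is below roughly $d^{-4}$. The optimal power of $d$ in Theorem 2 and the constant between $2$ and $4$ in Remark 1 remain open.

## A THE PROOFS OF THE CONVERGENCE ANALYSIS

### A.1 Proof of Lemma 1

The means telescope by (5) and (6). Jensen's inequality and smoothness give $f\le f_\rho\le f+d\rho^2/2$.

Assumption 1 gives $\|\nabla f(y)\|\le1+\|y\|$. Every smoothing level in the ladders is at most $d^{-1/2}$, so every center has norm at most $1+\|g\|/\sqrt d$. Therefore

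$$|D_\epsilon|\le\frac{|\xi|}{2\epsilon}+\|z\|\Big(2+\frac{\|g\|+\|z\|}{\sqrt d}\Big),\qquad\|D_\epsilon\|_{L^{2s}}\le\frac{Cs}{\epsilon}.\tag{9}$$

The second bound uses Gaussian moments and $\sqrt d\le1/\epsilon$.

For an upward link, conditioning on $g$ gives $\|\langle z,Q-P\rangle\|_{L^{2s}}\le Csb\sqrt d$. The same holds for a closing link with $b=d^{-1/2}$. By Hölder's inequality, either link has $L^s$ norm at most $Cs^2\sqrt d\,b/\epsilon$. The ratio $b/\epsilon$ equals $\delta^{-1/(2m)}$ in (7) and $\sqrt{2A}$ in (8).

For a downward link in (8), we have $w\le A$. Its second moment is thus at most

$$A\,\mathbb E\big[w(U)(f(U)-f(U')+\xi)^2\big]\le CA.$$

The last step holds because, after reweighting, $U$ and $U'$ are Gaussians centered at $x$ with covariance at most $I/d$. Minkowski's inequality completes the proof. ∎

### A.2 Upper Bounds in Theorems 1 and 2

*Theorem 1.* Run projected SGD on $f_\epsilon$ over $\mathbb B$, with $\epsilon^2=\delta/d$ and gradient estimate $D_\epsilon z$. By (9), $\mathbb E\|D_\epsilon z\|^2\le Cd^2/\delta$. The standard SGD bound shows that the averaged iterate has expected error at most $\delta/2+C\sqrt{d^2/(\delta T)}$. ∎

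*Theorem 2.* We use Theorem 2 of Fokkema et al. (2024), in its version for symmetric domains:

> Let $\ell:\mathbb B\to[0,1]$ be convex and observed with conditionally centered noise $\zeta$ satisfying $\mathbb Ee^{\zeta^2}\le2$. A polynomial-time algorithm queries $x_1,\dots,x_n\in\mathbb B$ so that, with probability at least $1-1/n$, we have $\sum_t(\ell(x_t)-\min\ell)\le d^{3/2}\sqrt n\,\mathrm{polylog}(n,d)$.

Bernoulli observations with mean $\ell(x)$ satisfy this noise condition.

Put $s=\lceil3\log n\rceil$. Let $H$ be $e$ times the bound on $\|Y\|_{L^s}$ in Lemma 1. Then $\ell(x)=\frac12+\mathbb EY(x)/(2H)$ is convex with values in $[0,1]$, and

$$\mathbb E\big[|Y|\mathbf 1\{|Y|>H\}\big]\le H^{1-s}\,\mathbb E|Y|^s\le Hn^{-3}.$$

Answer each query $x$ by drawing $Y(x)$ and returning a Bernoulli variable with parameter $\frac12+Y\mathbf 1\{|Y|\le H\}/(2H)$. The answer is within $n^{-3}$ of $\mathrm{Bernoulli}(\ell(x))$ in total variation. By coupling, the regret bound holds with probability at least $1-2/n$.

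The average of the $x_t$ therefore has expected error at most

$$\delta/2+2Hd^{3/2}n^{-1/2}\,\mathrm{polylog}(n,d)+4/n.$$

It suffices to take $n=\widetilde O(m^2d^4\delta^{-2-1/m})$. Each answer costs $m$ differences. ∎

### A.3 Upper Bounds in Theorem 3

Let $\Omega(h)$ be the convex set of points in $\mathbb B$ with error at most $h$. An *$h$-bracket* is an ellipsoid $E\subseteq\Omega(h)$ whose dilation by $3d$ about its center contains $\theta^\star$. The ball $\mathbb B$ is a $2$-bracket.

**Lemma 2 (Bracket Refinement).** *Given an $h$-bracket and $\gamma\in(0,1]$, one can choose $O_d(\gamma^{-d})$ points of $\mathbb B$ with the following property. Their values, known within $\gamma h$ up to a common constant, suffice to compute a $6\gamma h$-bracket.*

*Proof.* Use affine coordinates in which $E$ is the unit ball, so that $\|\theta^\star\|\le3d$. By convexity,

$$B\big((1-t)\theta^\star,t\big)\subseteq\Omega(th),\qquad0\le t\le1.\tag{10}$$

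Take a cubic lattice with covering radius $\tau=\gamma/(4d)$. Choose its points that have norm at most $3d$ and lie in the original set $\mathbb B$. Keep those whose estimate is within $3\gamma h$ of the smallest, and let $W$ be their convex hull.

Every chosen point in $\Omega(\gamma h)$ is kept. Such a point exists by (10), and it follows that $W\subseteq\Omega(6\gamma h)$.

Apply (10) with $t=\gamma$. Comparing support functions shows that $W$ contains a ball of radius $\gamma-2\tau\ge\gamma/2$. With $t=\tau$, (10) shows that $W$ contains a point within $(3d+1)\tau\le\gamma$ of $\theta^\star$. Hence $\theta^\star\in W+(W-W)$.

By John's theorem, $W$ contains an ellipsoid whose dilation by $d$ contains $W$. Its dilation by $3d$ then contains $\theta^\star$. ∎

We estimate values by the median of means. For second moment $v$, accuracy $\eta$ and failure probability $\beta$, this takes $O((1+v/\eta^2)\log(1/\beta))$ samples. At logarithmic cost, we make the total failure probability negligible relative to the target error. The output is the center of the last bracket, or $0$ if the procedure breaks down. A failure thus contributes error at most $2$.

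*Part (a).* Apply Lemma 2 with $\gamma=1/12$ until $h\le\delta/2$. This requires $O(\log(1/\delta))$ values of accuracy $\delta/24$. The refined ladder for that accuracy supplies each at cost $\widetilde O(\delta^{-2-d/(m(d+2))})$. ∎

*Part (b).* Put $\alpha_j=\frac12-\frac16(\frac d{d+2})^j$ and $h_j=T^{-\alpha_j}$. The procedure of part (a), using the basic ladder with one scale, yields an $h_0$-bracket at cost $\widetilde O(h_0^{-3})=\widetilde O(T)$.

In rounds $j=1,\dots,k$, apply Lemma 2 once with $\gamma=h_j/(6h_{j-1})$. Use the basic ladder with accuracy $1/T$ and $\lceil\log T\rceil$ scales, whose second moment is polylogarithmic. Since $2\alpha_j+d(\alpha_j-\alpha_{j-1})=1$, round $j$ costs

$$\widetilde O\big(h_j^{-2}(h_{j-1}/h_j)^d\big)=\widetilde O(T).$$

The queries of a round do not depend on that round's answers. Order them by increasing scale in odd rounds and by decreasing scale in even rounds. The whole sequence then has at most $k$ reversals. Rescaling $T$ by a logarithmic factor proves the claim. ∎

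### A.4 The Hard Losses

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\Phi(w)=\chi(\|w\|)w$. For $\|u\|\le1$, the functions $\chi(\|w\|)$ and $\langle u,\Phi(w)\rangle$ have values, gradients and Hessians bounded in norm independently of the dimension.

Write $\theta=(x,y)\in\mathbb R^p\times\mathbb R^q$, and let $\kappa\le1/8$ be a small absolute constant. Choose:

- parameters $0<\mu\le1$ and $\sqrt\mu\le\rho\le1$;
- radii $R_1=1$ and $0<R_{j+1}\le\kappa R_j$ for $j\le K$;
- vectors $u_1,\dots,u_K$ in the unit ball of $\mathbb R^p$.

Set $v_1=0$, $v_{j+1}=v_j+2\kappa R_ju_j$ and $B_j=B(v_j,R_j)\subset\mathbb R^p$. Define

$$b_j(x,y)=\kappa\mu R_j^2\Big\langle u_j,\Phi\Big(\frac{x-v_j}{R_j}\Big)\Big\rangle\times\begin{cases}\chi(\|y\|/\rho),&j\text{ odd},\\1,&j\text{ even},\end{cases}$$

$$f^{(i)}(x,y)=\frac{\mu\|x\|^2+\|y\|^2}4-\sum_{j\le i}b_j(x,y).$$

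**Lemma 3 (Validity).** *For small enough $\kappa$, the loss $f^{(K)}$ satisfies Assumption 1. The error at $(x,y)$ is at least $\mu\|x-v_{K+1}\|^2/8$.*

*Proof.* Since $3\kappa<1/2$, the ball $B_{j+1}$ lies in the interior of $B(v_j,R_j/2)$. The annuli $R_j/2\le\|x-v_j\|\le R_j$ are therefore disjoint.

Use the variables $(\sqrt\mu\,x,y)$. The first diagonal block of $\nabla^2b_j$ has norm at most $C\kappa$ and vanishes outside the $j$th annulus. Since $\rho\ge\sqrt\mu$, the other blocks have norm at most $C\kappa R_j$. Summing over $j$ gives $\|\nabla^2\sum_jb_j\|\le C\kappa\le1/4$.

In these variables, the Hessian of $f^{(K)}$ thus lies between $I/4$ and $3I/4$. In the original variables, $f^{(K)}$ is convex and $1$-smooth.

Near $(v_{K+1},0)\in\mathbb B$, every $b_j$ is affine. The gradient at that point is

$$\Big(\tfrac\mu2v_{K+1}-\kappa\mu\sum_jR_ju_j,\ 0\Big)=0.$$

The lower Hessian bound gives the stated growth. ∎

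Each $b_j$ is bounded by $\mu R_j^2$ and vanishes unless $x\in B_j$. Odd levels are $C\mu/\rho$-Lipschitz and vanish unless $\|y\|\le\rho$. Even levels are $C\mu$-Lipschitz.

### A.5 Lower Bounds for Schedules

Take $K=k+3$ and $\rho=\sqrt\mu$. Draw the $u_j$ independently and uniformly from the unit ball.

Fix a threshold $\epsilon_*$. Call a step *large* if its scale exceeds $\epsilon_*$, and *small* otherwise. A *phase* is a maximal run of steps of one type. A $k$-reversal schedule crosses the threshold at most $k+1$ times. After inserting an empty first phase if needed, there are at most $K$ phases, and the odd ones are large. By (3) and (4), every step in phase $i$ satisfies

$$V_\epsilon(b_i)\le\nu:=C\mu^2\max\Big\{\epsilon_*^2,\ \Big(\frac{2\sqrt\mu}{\epsilon_*\sqrt q}\Big)^q\Big\}.\tag{11}$$

Consider three joint laws of the $u_j$ and the run. A query in phase $i$ is answered using

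$$f^{(K)}\text{ under }\mathbb P,\qquad f^{(i)}\text{ under }\mathbb P',\qquad f^{(i-1)}\text{ under }\mathbb Q.$$

These laws are well defined because the phase of a step is known before its direction is drawn. The real experiment is $\mathbb P$.

A *hit* is an evaluation point $\theta\pm\epsilon z$ in some phase $i$ whose $x$-component lies in $B_{i+1}$. The output *succeeds* if its $x$-component lies in $B_{K+1}$.

Under $\mathbb Q$, the vector $u_i$ is independent of $u_1,\dots,u_{i-1}$ and the run through phase $i$. Conditionally on these, $v_{i+1}$ is uniform in a ball of radius $2\kappa R_i$. Each evaluation point of phase $i$ is therefore a hit with probability at most

$$\big(R_{i+1}/(2\kappa R_i)\big)^p.\tag{12}$$

Under $\mathbb Q$, no answer depends on $u_K$. So (12) with $i=K$ also bounds the probability of success.

*Proof of the lower bound in Theorem 1.* Choose

$$p=\lfloor d/2\rfloor,\quad q=d-p,\quad R_j=\kappa^{j-1},\quad\mu=32\kappa^{-2K}\delta,\quad\epsilon_*=4\sqrt{\mu/q}.$$

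The hypotheses give $\mu\le1$, $K\le\log(1/\delta)$ and $2^{-q}\le\mu/d$. Hence $\nu\le C\mu^3/d$.

Suppose that $T\le c_1d^2/\mu^3$ for a small absolute constant $c_1$. Let $\mathcal A$ be the event that there is a hit or the output succeeds. By (12) and $d\ge C\log(1/\delta)$,

$$\mathbb Q(\mathcal A)\le(2TK+1)2^{-p}\le2^{-p/2}.$$

The chain rule and (11) give $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le T\nu/2\le Cc_1d$. Applying data processing to the indicator of $\mathcal A$ yields

$$\mathbb P'(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P'\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\le\frac12.$$

We have $f^{(K)}=f^{(i)}$ whenever $x\notin B_{i+1}$. With shared randomness, the runs under $\mathbb P$ and $\mathbb P'$ therefore coincide until the first hit. Thus $\mathbb P(\mathcal A)=\mathbb P'(\mathcal A)\le1/2$.

Outside $\mathcal A$, Lemma 3 gives error at least $\mu\kappa^{2K}/8=4\delta$. Some loss in the family thus has expected error at least $2\delta$. We conclude that $S_k(\delta)>c_1d^2/\mu^3\ge c^{k+1}d^2\delta^{-3}$. ∎

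*Proof of the lower bound in Theorem 3(b).* Constants may now depend on $d$ and $k$. Put

$$a_j=\frac12-\frac q{6q+8}\Big(\frac p{p+4}\Big)^{j-1}.$$

Then $a_1=\frac{q+2}{3q+4}$, $a_K=\bar\alpha$, and $2a_{j+1}+\frac p2(a_{j+1}-a_j)=1$. For a small $c_1$, choose

$$\mu=c_1T^{-a_1},\quad R_j=T^{-(a_j-a_1)/2}\ \ (j\le K),\quad R_{K+1}=\kappa R_K,\quad\epsilon_*=\mu^{q/(2q+4)}.$$

These radii are admissible for large $T$. From (11), $\nu\le C\mu^{2+q/(q+2)}\le Cc_1^2/T$.

We compare $\mathbb Q$ directly with $\mathbb P$. In phase $i$, their losses differ by $b_i+\sum_{j>i}b_j$. For $i<K$, the last sum is bounded by $C\mu R_{i+1}^2$ and vanishes except at hits. By (12), its expected contribution to the divergence per step is at most

$$C\mu^2R_{i+1}^4(R_{i+1}/R_i)^p=Cc_1^2/T.$$

Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Cc_1^2$.

Success has probability at most $1/2$ under $\mathbb Q$. For small $c_1$, Pinsker's inequality bounds its probability under $\mathbb P$ by $3/4$. By Lemma 3, the expected error is at least $\mu R_{K+1}^2/32=\Omega(T^{-\bar\alpha})$. ∎

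### A.6 Lower Bounds for Mixtures

**Lemma 4 (A Missing Range of Scales).** *Let $f^\pm=f^0\mp b$ satisfy Assumption 1, and suppose no point has error at most $h$ for both. Suppose $V_\epsilon(b)\le\nu$ for all $\epsilon\notin I$. Consider a method that, when run on $f^0$, uses no scale in $I$ with probability at least $\beta$. If $T\nu\le\beta^2/4$, its expected error is at least $\beta h/4$ on one of $f^\pm$.*

*Proof.* Stop the method just before it first uses a scale in $I$. For one of the two signs, the following event has probability at least $\beta/2$ under $f^0$: the method is not stopped, and its output has error above $h$ for that sign.

The KL divergence between the stopped runs on $f^0$ and on that loss is at most $T\nu/2$. By Pinsker's inequality, the event has probability at least $\beta/4$ on that loss. ∎

In both applications, set

$$\beta=\frac1{m+1},\qquad\mu=\frac{32(m+1)\delta}{\kappa^2},\qquad h=\frac{\kappa^2\mu}4,\qquad\rho_i=\mu^{i/(2m)}.$$

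For the small $\delta$ under consideration, $\mu\le1$. Also $\beta h/4=2\delta$.

*Proof of the lower bound in Theorem 2.* Take $p=1$, $q=d-1$ and $f^0=f^{(0)}$. The $m+1$ intervals

$$I_i=\big(4\rho_{i+1}/\sqrt q,\ 4\rho_i/\sqrt q\,\big],\qquad0\le i\le m,$$

are disjoint. Every run avoids at least one of them. So some $I_i$ is avoided with probability at least $\beta$ on $f^0$.

Let $b=b_1$, with $u_1=1$ and $\rho=\rho_i$. By Lemma 3 with $K=1$, the losses $f^\pm$ are valid and have no common point of error at most $h$.

Below $I_i$, (3) gives $V_\epsilon(b)\le C\mu^{2+1/m}/d$. Above $I_i$, (4) gives $V_\epsilon(b)\le C\mu^22^{-q}\le C\mu^3/d$. Lemma 4 now yields

$$M_m(\delta)\ge c\,m^{-2}d\,\mu^{-2-1/m}\ge c\,m^{-4}d\,\delta^{-2-1/m}.\qquad∎$$

*Proof of the lower bound in Theorem 3(a).* Put $A=\mu^{-d/(m(d+2))}$. Since $A^{1/2+1/d}=\rho_i/\rho_{i+1}$, the intervals

$$I_i=(\rho_iA^{-1/2},\ \rho_iA^{1/d}),\qquad0\le i\le m,$$

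are disjoint. The scales are preset, so some $I_i$ is avoided with probability at least $\beta$ regardless of the loss. Take

$$f^0(\theta)=\frac{\mu\|\theta\|^2}{4\rho_i^2},\qquad b(\theta)=\kappa\mu\,\langle e_1,\Phi(\theta/\rho_i)\rangle.$$

The Hessians of $f^\pm$ lie between $\mu I/(4\rho_i^2)$ and $3\mu I/(4\rho_i^2)$, and $\mu\le\rho_i^2$. The minimizers are $\pm2\kappa\rho_ie_1$. So both losses are valid, and no point has error at most $h$ for both.

For $\epsilon\notin I_i$, (3) and (4) with $q=d$ give

$$V_\epsilon(b)\le C\mu^2\min\{(\epsilon/\rho_i)^2,(\rho_i/\epsilon)^d\}\le C\mu^2/A.$$

Lemma 4 gives $M_m^{\rm pre}(\delta)=\Omega(A/\mu^2)=\Omega\big(\delta^{-2-d/(m(d+2))}\big)$. ∎
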